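\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}

\title{An elementary convergence proof for DC optimization\\ of the quasinormed total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the primal--dual difference-of-convex (DC) algorithm of Merino, Riera and Villac\'{\i}s for image reconstruction with a smoothed $\mathrm{TV}^q$ penalty, and we give a short, self-contained proof of its convergence theorem. The duality gap is a sum of three nonnegative residuals, whose vanishing yields the optimality system together with its multipliers. The termination of the inner loop follows by testing its projection inequalities at the mean of its own iterates. The proof therefore needs no subdifferential calculus, no prior construction of a saddle point and no convergence theorem for the Chambolle--Pock method. The algorithm, the hypotheses and the constants are unchanged.
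\end{abstract}

\section{Introduction}
\label{sec:introduction}
Concave penalties on the gradient are used in image reconstruction because they shrink large jumps less than total variation does. A standard model of this kind is
\begin{equation}\label{eq:tvq}
  \min_u\;\frac12\|Au-f\|^2+\beta\sum_{i=1}^m\|(\K u)_i\|^q,\qquad 0<q<1,
\end{equation}
with data $f$, a linear forward operator $A$, the discrete gradient $\K$ and a weight $\beta>0$. Merino, Riera and Villac\'{\i}s \cite{mrv} smooth $t^q$ as in \cite{merino}, confine $u$ to a box and apply the DC algorithm \cite{taole}. They run the Chambolle--Pock method \cite{cp} on each convex subproblem until a test on the duality gap is passed. Their main result \cite[Theorem~13]{mrv} bounds the number of outer steps for a positive tolerance, and shows that the limit points are critical for zero tolerance.

The proof in \cite{mrv}, which is the only one we know of, proceeds through convex analysis. It shows that the subtracted DC component is convex and continuously differentiable (Proposition~3 and Lemma~5 there). It computes the subdifferential of the other component by the sum and chain rules (Theorem~6 and Corollary~9). From this formula it builds a saddle point of each subproblem, so that \cite[Theorem~1]{cp} applies and the inner iterates converge (Lemma~11). The formula is needed again to produce multipliers at the limit points.

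Earlier work already treats the outer descent estimate in a few lines. The $O(1/k)$ bound for the decrease of the DC model appears in \cite{adz,ys}, and Maskan et al.\ \cite{maskan} extend it to a relative stopping rule for smooth subproblems; see also \cite[Theorem~3.2]{pokutta}. The rule used in \cite{mrv} comes from \cite{bonettini,leewright}. The harder point is that the rule is eventually met. Zhang and Yamada \cite{zy} show that this can fail for natural rules, and prove it for their own under the assumption that the inner solver converges. For the Chambolle--Pock method, the shortest analyses we know of use the proximal point form of He and Yuan \cite{hy}. With it, Lu and Yang bound the gap of the averaged iterates \cite{ly-ergodic} and of the last iterate \cite{ly-last}. The first bound does not concern the points at which the rule of \cite{mrv} is evaluated, and the second again starts from a saddle point.

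\subsection{Contributions}
We prove \cite[Theorem~13]{mrv} in full by a more direct argument, which invokes no result from the works above.

\begin{itemize}
\item \emph{One identity in place of subdifferential calculus.} Completing a square splits the gap into three residuals (Proposition~\ref{prop:gap}). This gives weak duality and the optimality system at once, and the multipliers are read off the dual iterates. The identity is an instance of the classical Fenchel--Young decomposition of a duality gap; see \cite{ac,bk} for its use with total variation.
\item \emph{Termination without a given saddle point.} We use the one-step inequality in the metric of \cite{hy}, as in \cite[eq.~(9)]{ly-ergodic}, keep the squared step, and test at the mean of the iterates instead of at a solution. The steps are then square summable, and one limit point suffices (Lemma~\ref{lem:inner}). That boundedness can replace solvability for proximal iterations goes back to Rockafellar \cite{rockafellar}, and the use of means belongs to their ergodic theory \cite{bl}.
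\item \emph{No analysis of the DC components.} The descent follows from the Cauchy--Schwarz inequality and the scalar tangent inequality that underlies reweighted $\ell_1$ methods \cite{ochs} (Proposition~\ref{prop:descent}). We then sum it exactly as in \cite{mrv}.
\end{itemize}

Section~\ref{sec:problem} recalls the smoothed problem. Section~\ref{sec:method} describes the algorithm and gives the three auxiliary results and the theorem, and Section~\ref{sec:conclusions} discusses the scope of the argument. The two proofs that concern the outer loop are in Appendix~\ref{app:proofs}.

\subsection{Notation and preliminaries}
Let $A:\R^n\to\R^M$ and $\K:\R^n\to\R^{2m}$ be linear, $f\in\R^M$, and $Lu:=(Au,\K u)$. Vectors in $\R^{2m}$ consist of $m$ blocks in $\R^2$, norms are Euclidean, and $\phi_i(u):=\|(\K u)_i\|$. The normal cone of a closed convex set $C$ at $x\in C$ is
\[
  N_C(x):=\{\nu:\scalar{\nu}{x'-x}\le0\text{ for all }x'\in C\}.
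\]
The only property of the projection that we need is
\begin{equation}\label{eq:proj}
  a-\proj_C(a)\in N_C\bigl(\proj_C(a)\bigr).
\end{equation}
As usual, $\partial\|\cdot\|(a)=\{z:\|z\|\le1,\ \scalar{z}{a}=\|a\|\}$.

\section{The smoothed $\mathrm{TV}^q$ problem}
\label{sec:problem}
For $q\in(0,1)$ and $\gamma>0$, the problem treated in \cite{mrv} in place of \eqref{eq:tvq} is
\[
  \min_{u\in B}\;J_\gamma(u):=\frac12\|Au-f\|^2+\beta\sum_{i=1}^m\varphi\bigl(\phi_i(u)\bigr),
  \qquad
  \varphi(t):=\begin{cases}q^q\gamma^{1-q}\,t,&0\le t\le1/\gamma,\\[2pt]
  \bigl(t+\frac{q-1}{\gamma}\bigr)^q,&t>1/\gamma,\end{cases}
\]
where $B:=[0,1]^n$. The two branches have the same value and slope at $1/\gamma$, so that
$\varphi'(t)=q\bigl(\max\{t,1/\gamma\}+(q-1)/\gamma\bigr)^{q-1}$. In particular,
\begin{equation}\label{eq:penalty}
  \varphi\ge0,\quad\text{and $\varphi'$ is continuous, nonnegative and nonincreasing on $[0,\infty)$.}
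\end{equation}
Put $\lambda:=\beta\varphi'(0)>0$ and define $w(u)\in\R^{2m}$ by
\begin{equation}\label{eq:w}
  w(u)_i:=\bigl(\lambda-\beta\varphi'(\phi_i(u))\bigr)\frac{(\K u)_i}{\phi_i(u)},
  \qquad w(u)_i:=0\ \text{ if }\phi_i(u)=0 .
\end{equation}
In both cases $\|w(u)_i\|=\lambda-\beta\varphi'(\phi_i(u))$. This tends to zero with $\phi_i(u)$, so $w$ is continuous.

A point $u\in B$ is \emph{critical} if it satisfies the optimality system \cite[eq.~(20)]{mrv}, i.e., if there are $z\in\R^{2m}$ and $\nu\in N_B(u)$ with
\begin{equation}\label{eq:system}
  \K^\top w(u)-A^\top(Au-f)-\lambda\K^\top z-\nu=0,\qquad
  z_i\in\partial\|\cdot\|\bigl((\K u)_i\bigr),\quad i=1,\dots,m .
\end{equation}

\section{The primal--dual DC method}
\label{sec:method}
The method works with triples $(u,r,s)$ in the closed convex set
\[
  X:=B\times\R^M\times\Sd,\qquad \Sd:=\{s\in\R^{2m}:\|s_i\|\le\lambda,\ i=1,\dots,m\}.
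\]
Given $v\in\R^n$, we abbreviate $\xi:=v-A^\top r-\K^\top s$. The convex model, its dual value and their gap are
\begin{align*}
  \Phi(v;u)&:=\tfrac12\|Au-f\|^2+\lambda\sum_{i=1}^m\phi_i(u)-\scalar{v}{u},\\
  D(v;r,s)&:=-\tfrac12\|r\|^2-\scalar{f}{r}-\max_{u'\in B}\scalar{\xi}{u'},\\
  \G(v;u,r,s)&:=\Phi(v;u)-D(v;r,s).
\end{align*}
The maximum equals $\sum_j\max\{\xi_j,0\}$, so all three functions are jointly continuous. We write $\Phi_k$, $D_k$ and $\G_k$ when $v=v_k$. Algorithms~1 and~2 of \cite{mrv} can now be stated together.

\begin{alg}\label{alg:dca}
Let $u_0\in B$, $(r_0,s_0)=(0,0)$, $\rho\in(0,1)$ and $\varepsilon\ge0$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Set $v_k:=\K^\top w(u_k)$ and choose $\tau,\sigma>0$ with $\tau\sigma\|L\|^2<1$.
\item (Inner loop.) From $(u^0,r^0,s^0):=(u_k,r_k,s_k)$ and $\bar u^0:=u^0$, iterate
\begin{equation}\label{eq:inner}
\begin{aligned}
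  r^{l+1}&:=\bigl(r^l+\sigma(A\bar u^l-f)\bigr)/(1+\sigma),\\
  s^{l+1}&:=\proj_{\Sd}\bigl(s^l+\sigma\K\bar u^l\bigr),\\
  u^{l+1}&:=\proj_B\bigl(u^l+\tau(v_k-A^\top r^{l+1}-\K^\top s^{l+1})\bigr),\\
  \bar u^{l+1}&:=2u^{l+1}-u^l,
\end{aligned}
\end{equation}
up to the first $l\ge1$ for which
\begin{equation}\label{eq:stop}
  \Phi_k(u_k)-\Phi_k(u^l)\ge(1-\rho)\,\G_k(u_k,r^l,s^l)
  \quad\text{or}\quad
  \G_k(u_k,r^l,s^l)\le\varepsilon .
\end{equation}
\item Set $(r_{k+1},s_{k+1}):=(r^l,s^l)$ and $\eta_k:=\G_k(u_k,r_{k+1},s_{k+1})$. If $\eta_k\le\varepsilon$, stop and return $u_k$. Otherwise set $u_{k+1}:=u^l$, and call $k$ a \emph{descent step}.
\end{enumerate}
\end{alg}

The step sizes may depend on $k$ in any way, which includes the balancing rule of \cite{mrv}. All triples produced by the algorithm lie in $X$. As in \cite{mrv}, stationarity is measured by
\[
  \theta_k:=\Phi_k(u_k)-\min_{B}\Phi_k .
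\]

\subsection{The duality gap as a sum of residuals}
For fixed $v$ and $x=(u,r,s)$, define the residual
\begin{equation}\label{eq:R}
  R(x):=\bigl(\xi,\ Au-f-r,\ \K u\bigr).
\end{equation}
The first result contains all the duality that we use.

\begin{prop}\label{prop:gap}
For $v\in\R^n$ and $x=(u,r,s)\in X$,
\begin{equation}\label{eq:gap}
  \G(v;x)=\max_{u'\in B}\scalar{\xi}{u'-u}+\frac12\|Au-f-r\|^2
  +\sum_{i=1}^m\bigl(\lambda\phi_i(u)-\scalar{s_i}{(\K u)_i}\bigr),
\end{equation}
and every summand is nonnegative. Consequently:
\begin{enumerate}
\item[(i)] $\theta_k\le\G_k(u_k,r,s)$;
\item[(ii)] if $R(x)\in N_X(x)$, then $\G(v;x)=0$;
\item[(iii)] if $\G(v;x)=0$ and $v=\K^\top w(u)$, then $u$ is critical.
\end{enumerate}
\end{prop}

\begin{proof}
Insert $\scalar{v}{u}=\scalar{\xi}{u}+\scalar{r}{Au}+\scalar{s}{\K u}$ into $\Phi-D$ and complete the square in $r$ to obtain \eqref{eq:gap}. The summands are nonnegative because $u\in B$ and $\|s_i\|\le\lambda$.

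\emph{(i)} Since $\G_k\ge0$ on $X$, we have $D_k(r,s)\le\min_B\Phi_k$.

\emph{(ii)} The hypothesis says that $\xi\in N_B(u)$, $r=Au-f$ and $\K u\in N_{\Sd}(s)$. The last sum in \eqref{eq:gap} equals $\max_{s'\in\Sd}\scalar{\K u}{s'-s}$, so all three terms vanish.

\emph{(iii)} Every summand in \eqref{eq:gap} is zero. Thus $\xi\in N_B(u)$, $r=Au-f$ and $s_i/\lambda\in\partial\|\cdot\|((\K u)_i)$ for all $i$. The definition of $\xi$ is then \eqref{eq:system} with $z=s/\lambda$ and $\nu=\xi$.
\end{proof}

\subsection{Termination of the inner loop}
We show next that the inner loop can only run forever at a critical point.

\begin{lem}\label{lem:inner}
If the inner loop of iteration $k$ does not terminate, then $\varepsilon=0$ and $u_k$ is critical.
\end{lem}

\begin{proof}
Take $v=v_k$ in \eqref{eq:R}. Put $x^l:=(u^l,r^{l+1},s^{l+1})\in X$ for $l\ge0$, and $d^l:=x^l-x^{l-1}$ for $l\ge1$. The sequence $(x^l)$ is bounded. Indeed, $B$ and $\Sd$ are bounded, and $r^{l+1}$ is a convex combination of $r^l$ and $A\bar u^l-f$, where $\bar u^l\in[-1,2]^n$.

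\emph{One step.} Since $\tau\sigma\|L\|^2<1$, the symmetric matrix
\[
  P:=\begin{pmatrix}I/\tau&-L^\top\\-L&I/\sigma\end{pmatrix}
\]
is positive definite. Write $\|x\|_P^2:=\scalar{Px}{x}$. For $l\ge1$, \eqref{eq:inner} and \eqref{eq:proj} give
\[
  R(x^l)-Pd^l=
  \begin{pmatrix}
    v_k-A^\top r^l-\K^\top s^l-(u^l-u^{l-1})/\tau\\
    A\bar u^l-f-r^{l+1}-(r^{l+1}-r^l)/\sigma\\
    \K\bar u^l-(s^{l+1}-s^l)/\sigma
  \end{pmatrix}
  \in N_B(u^l)\times\{0\}\times N_{\Sd}(s^{l+1}).
\]
The set on the right is $N_X(x^l)$. Hence, for every $x\in X$,
\begin{equation}\label{eq:step}
  2\scalar{R(x^l)}{x-x^l}\le2\scalar{Pd^l}{x-x^l}
  =\|x-x^{l-1}\|_P^2-\|x-x^l\|_P^2-\|d^l\|_P^2 .
\end{equation}

\emph{Testing at the mean.} Fix $T\ge1$ and choose $x=(u,r,s):=\frac1T\sum_{l=1}^Tx^l\in X$. The vectors $x-x^l$ sum to zero, so
\[
  \sum_{l=1}^T\scalar{R(x^l)}{x-x^l}
  =\sum_{l=1}^T\scalar{R(x^l)-R(x)}{x-x^l}
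  =\sum_{l=1}^T\|r-r^{l+1}\|^2\ge0 .
\]
In the second equality, the terms with $A$ and $\K$ cancel against those with their transposes. Summing \eqref{eq:step} therefore yields
\[
  \sum_{l=1}^T\|d^l\|_P^2\le\|x-x^0\|_P^2\le\sup_{l}\|x^l-x^0\|_P^2<\infty .
\]
The last bound does not depend on $T$, so $d^l\to0$.

\emph{Passing to the limit.} Let $x^l\to x^*=(u^*,r^*,s^*)\in X$ along a subsequence. Since $d^l\to0$, also $(u^l,r^l,s^l)\to x^*$ along it, and the inequality in \eqref{eq:step} gives $R(x^*)\in N_X(x^*)$. By Proposition~\ref{prop:gap}(ii), $\Phi_k(u^*)=D_k(r^*,s^*)$, and hence
\[
  g:=\G_k(u_k,r^*,s^*)=\Phi_k(u_k)-\Phi_k(u^*).
\]
Both tests in \eqref{eq:stop} fail for every $l\ge1$, so in the limit $g\le(1-\rho)g$ and $g\ge\varepsilon$. This forces $g=\varepsilon=0$, and $u_k$ is critical by Proposition~\ref{prop:gap}(iii).
\end{proof}

\subsection{Descent and convergence}
The remaining ingredient is the decrease of the energy along the outer loop.

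\begin{prop}\label{prop:descent}
At every descent step, $J_\gamma(u_{k+1})\le J_\gamma(u_k)-(1-\rho)\eta_k$.
\end{prop}

The proof is given in Appendix~\ref{app:proofs}, where the three results are also combined into the following statement, which is \cite[Theorem~13]{mrv}.

\begin{teo}\label{teo:convergence}
Run Algorithm~\ref{alg:dca} with any $u_0\in B$, $\rho\in(0,1)$ and $\varepsilon\ge0$.
\begin{enumerate}
\item[(i)] The values $J_\gamma(u_k)$ do not increase, and
\begin{equation}\label{eq:sum}
  \sum_k\eta_k\le\frac{J_\gamma(u_0)}{1-\rho},\qquad
  \min_{k<T}\eta_k\le\frac{J_\gamma(u_0)}{(1-\rho)T},
\end{equation}
where the sum is over the descent steps and $T\ge1$ is at most their number.
\item[(ii)] For $\varepsilon>0$, the algorithm returns a point $u_k$ with $\theta_k\le\varepsilon$. It takes fewer than $J_\gamma(u_0)/((1-\rho)\varepsilon)$ descent steps, or none in the trivial case $J_\gamma(u_0)=0$.
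\item[(iii)] For $\varepsilon=0$, either one of the iterates is critical, or the sequence $(u_k)$ is infinite, has limit points, and all of them are critical.
\end{enumerate}
\end{teo}

\begin{rem}
The penalty enters the proofs only through \eqref{eq:penalty} and $\varphi'(0)>0$. They therefore apply verbatim to every nonzero admissible penalty in the sense of \cite[Assumption~1]{mrv}.
\end{rem}

\section{Conclusions and limitations}
\label{sec:conclusions}
We derived the convergence theorem of \cite{mrv} from the identity \eqref{eq:gap}, the projection inequality \eqref{eq:step} and the tangent inequality of $\varphi$. The box, which was added in \cite{mrv} to make the gap finite, also bounds the inner iterates before any solution is known. For this reason their mean can take the place of a saddle point.

The argument uses compactness, and thus the box and the finite dimension. Like the original theorem, it concerns the smoothed problem and an inner loop with no cap on its iterations. It does not assert that the whole sequence $(u_k)$ converges.

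\appendix
\section{Proofs for the outer loop}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Write $w_i:=w(u_k)_i$ and $\Delta_i:=\phi_i(u_{k+1})-\phi_i(u_k)$. By \eqref{eq:w}, $\scalar{w_i}{(\K u_k)_i}=\|w_i\|\phi_i(u_k)$, so the Cauchy--Schwarz inequality gives $\scalar{w_i}{(\K(u_{k+1}-u_k))_i}\le\|w_i\|\Delta_i$. Since $\varphi$ is concave and $\beta\varphi'(\phi_i(u_k))=\lambda-\|w_i\|$,
\[
  \beta\varphi\bigl(\phi_i(u_{k+1})\bigr)-\beta\varphi\bigl(\phi_i(u_k)\bigr)
  \le(\lambda-\|w_i\|)\Delta_i
  \le\lambda\Delta_i-\scalar{w_i}{(\K(u_{k+1}-u_k))_i}.
\]
Summing over $i$ and adding the change of the fidelity term, we obtain
\[
  J_\gamma(u_{k+1})-J_\gamma(u_k)\le\Phi_k(u_{k+1})-\Phi_k(u_k).
\]
At a descent step $\eta_k>\varepsilon$, so the first test in \eqref{eq:stop} holds, and the right-hand side is at most $-(1-\rho)\eta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:convergence}]
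\emph{(i)} At a descent step $\eta_k>\varepsilon\ge0$, so the energy decreases by Proposition~\ref{prop:descent}. Summing over the first $T\ge1$ descent steps and using $J_\gamma\ge0$, we get
\begin{equation}\label{eq:telescope}
  T\varepsilon<T\min_{k<T}\eta_k\le\sum_{k<T}\eta_k\le\frac{J_\gamma(u_0)}{1-\rho},
\end{equation}
which proves \eqref{eq:sum}.

\emph{(ii)} Every inner loop terminates by Lemma~\ref{lem:inner}, and \eqref{eq:telescope} gives the stated bound on the number of descent steps. The algorithm therefore stops, and then $\theta_k\le\eta_k\le\varepsilon$ by Proposition~\ref{prop:gap}(i).

\emph{(iii)} If the algorithm stops at iteration $k$, then $\eta_k=0$ and $u_k$ is critical by Proposition~\ref{prop:gap}(iii). If an inner loop does not terminate, Lemma~\ref{lem:inner} applies. In the remaining case, $(u_k)$ is an infinite sequence in the compact set $B$, so it has limit points, and $\eta_k\to0$ by \eqref{eq:sum}.

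Let $u_k\to u^*$ along a subsequence. Since $\Sd$ is compact, we may assume that $s_{k+1}\to s^*\in\Sd$ along it. By \eqref{eq:gap}, $\|Au_k-f-r_{k+1}\|^2\le2\eta_k$, so $r_{k+1}\to r^*:=Au^*-f$ along it as well. The continuity of $w$ and $\G$ gives
\[
  \G\bigl(\K^\top w(u^*);u^*,r^*,s^*\bigr)=\lim\eta_k=0,
\]
and $u^*$ is critical by Proposition~\ref{prop:gap}(iii).
\end{proof}

\end{document}
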